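\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Alt}{Alt}

\title{The Spectral Condition Number of Full Rank Linear Least Squares Solutions: Exact Value, a Five Percent Estimate, and the Impossibility of a Closed Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The condition number of a full rank least-squares solution, for changes to the matrix in the spectral norm, has been known within a factor of $\sqrt2$. Grcar expressed it as the maximum of a nuclear norm over a sphere and suggested that it has no closed formula. Here the condition number is evaluated exactly by minimizing a convex function of one variable. A single, explicitly chosen value of that function gives an upper bound that is less than five percent too large for every problem. Grcar's suggestion is then proved in a sharp form. For matrices with $n\ge2$ columns, the scaled square of the condition number satisfies an equation of degree $(n-1)(n+4)$ whose generic Galois group contains the alternating group. Hence no formula for it can be assembled from radicals and from the eigenvalues or singular values of matrices of any smaller order.
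\end{abstract}

\section{Introduction}

\subsection{Purpose}

Let $A$ be a real $m\times n$ matrix of full column rank, and let
\begin{equation}\label{eqn:LLS}
x=\arg\min_z\|b-Az\|_2,\qquad r=b-Ax .
\end{equation}
The usual error bounds for $x$ measure changes to $A$ in the spectral norm. The best coefficient in such a bound is the condition number $\chi_x(A)$. The main theorem of \citet{Grcar2010a} represents it as the maximum, over the unit sphere in $\mathbb R^n$, of the nuclear norm of a rank 2 matrix, and deduces
\begin{equation}\label{eqn:old}
\kappa\sqrt{1+\tau^2}\;\le\;\chi_x(A)\;\le\;\kappa\,(1+\tau),
\qquad
\kappa=\frac{\|A\|_2}{\smin},\quad \tau=\frac{\|r\|_2}{\smin\|x\|_2},
\end{equation}
where $\smin$ is the smallest singular value of $A$. These limits can differ by a factor of $\sqrt2$.

This paper improves that theorem in three ways. The nonconvex maximization is replaced by a convex minimization on an interval. The factor $\sqrt2$ is reduced to $\sqrt{1.1}<1.049$ by an explicit formula. Finally, the question of an exact closed formula is settled, for all $m>n\ge2$, by finding the smallest order of eigenvalue problem from which $\chi_x(A)$ can be obtained. That order is $(n-1)(n+4)$.

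Section \ref{sec:definitions} fixes the definitions. Section \ref{sec:results} describes the results and illustrates them. Section \ref{sec:derivation} derives them and collects them in theorem \ref{thm:main}. Section \ref{sec:discussion} draws some consequences. The Galois theory needed for the last part of the theorem is deferred to section \ref{sec:algebra}.

\subsection{Prior work}

\citet{GolubWilkinson1966} found that the sensitivity of $x$ can involve $\kappa^2$. The upper limit in (\ref{eqn:old}) is due to \citet{Bjorck1967}, and its attainability was studied by \citet{Wedin1973} and \citet{vanderSluis1975}. The lower limit is due to \citet{Malyshev2003}. When changes to $A$ are measured in the Frobenius norm there are exact formulas \citep{Geurts1982,Gratton1996,Malyshev2003}. \citet{Arioli2007} and \citet{Baboulin2009} treat linear functions of the solution, with estimates up to constant factors for the spectral norm. The limits (\ref{eqn:old}) appear to be still the sharpest published for $\chi_x(A)$.

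The closest work is \citet{Grcar2010a}, whose nuclear norm representation is the starting point here. That paper argues that a closed formula is unlikely, and \citet{Grcar2010b} remarks that there is none. Neither statement is made as a theorem.

Two methods are borrowed from other subjects. Trading a maximum over vectors for a minimum over a scaling parameter is familiar from the structured singular value \citep{Doyle1982} and the real stability radius \citep{Qiu1995}. Galois groups were used to exclude formulas for optimization problems by \citet{Bajaj1988}, and computations that may also solve equations of bounded degree are studied by \citet{Bannister2014} and \citet{Duff2025}. \citet{Nie2010} determine the algebraic degree of semidefinite programs with generic data, but the matrices that arise here are highly structured and need a separate analysis.

\section{Condition numbers and closed formulas}
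\label{sec:definitions}

\subsection{The condition number}

Assume $x\ne0$. Differentiating $A^t(b-Ax)=0$ shows that a change $E$ to $A$ causes the first order change
\begin{equation}\label{eqn:derivative}
J(E)=(A^tA)^{-1}(E^tr-A^tEx)
\end{equation}
to $x$. Following \citet{Rice1966}, the condition number is the scaled norm of this derivative,
\begin{equation}\label{eqn:chi}
\chi_x(A)=\frac{\|A\|_2}{\|x\|_2}\,\max_{\|E\|_2=1}\|J(E)\|_2 .
\end{equation}
Other scale factors merely change the multiplier in front of the maximum.

\subsection{Closed formulas}

A useful notion of closed formula must allow more than radicals, because $\kappa$ itself requires singular values. Fix any countable field of constants $k_0\subset\C$.

\begin{definition}[\textsc{Closed formula}]\label{def:closed}
A number is given by a \emph{closed formula of order $\nu$} in $(A,b)$ if it belongs to the last field of a finite tower of the following kind. The first field is $k_0(A,b)$, generated over $k_0$ by the entries of $A$ and $b$. Each later field is the splitting field, over its predecessor, either of a binomial $z^j-c$ of any degree or of a polynomial of degree at most $\nu$.
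\end{definition}

The definition permits arithmetic, radicals, and the eigenvalues, singular values, spectral norms and nuclear norms of real matrices with at most $\nu$ columns. These may be nested to any depth. The tower may vary from one problem to another, so formulas with several cases are included. Both limits in (\ref{eqn:old}) are closed formulas of order $n$.

\section{Conditioning of the solution}
\label{sec:results}

\subsection{The condition number and its estimates}

If $r=0$ or $n=1$, then $\chi_x(A)=\kappa\sqrt{1+\tau^2}$, as equation (\ref{eqn:g}) will show. Assume from now on that $r\ne0$ and $n\ge2$. Define
\begin{equation}\label{eqn:notation}
C=\smin^2(A^tA)^{-1},\qquad P=I-\frac{xx^t}{\|x\|_2^2},\qquad \gamma=\|PC\|_2 .
\end{equation}
The matrix $C$ is positive definite with $\|C\|_2=1$, and $P$ is a nonzero orthogonal projection, so $0<\gamma\le1$. For $s>0$ define the positive definite $n\times n$ matrix
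\begin{equation}\label{eqn:M}
M(s)=\tau^2C^2+C+\tau\Big(sC+\frac1s\,CPC\Big),\qquad f(s)=\|M(s)\|_2 .
\end{equation}
The function $f$ is convex, and the condition number will be shown to be
\begin{equation}\label{eqn:exact}
\chi_x(A)=\boxed{\kappa\,\min_{0<s\le1}\sqrt{f(s)}}\;.
\end{equation}
The minimization can be omitted at small cost:
\begin{equation}\label{eqn:estimate}
\chi_x(A)\;\le\;\boxed{\kappa\sqrt{f(5\gamma/8)}}\;\le\;\sqrt{1.1}\;\chi_x(A).
\end{equation}
There are also simpler limits, which always lie within those of (\ref{eqn:old}). If $\omega$ is the angle between $x$ and any right singular vector for $\smin$, then
\begin{equation}\label{eqn:limits}
\kappa\sqrt{1+\tau^2+2\tau\sin\omega}\;\le\;\chi_x(A)\;\le\;\kappa\sqrt{1+\tau^2+2\tau\gamma}.
\end{equation}
The estimates in (\ref{eqn:estimate}, \ref{eqn:limits}) are closed formulas of order $n$. In contrast, $\chi_x(A)$ generally requires order $(n-1)(n+4)$, which is $6,14,24,\dots$ for $n=2,3,4,\dots$.

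\subsection{Conditioning examples}
\label{sec:examples}

Table \ref{tab:examples} compares the formulas for two problems,
\[
\text{(I)}\quad A=\begin{bmatrix}1&1\\0&1\\0&0\end{bmatrix},\quad b=\begin{bmatrix}1\\1\\1\end{bmatrix};
\qquad\qquad
\text{(II)}\quad A=\begin{bmatrix}\sqrt2&0\\0&1\\0&0\end{bmatrix},\quad b=\begin{bmatrix}0\\1\\1\end{bmatrix}.
\]
Both have $x=(0,1)^t$ and $r=(0,0,1)^t$. In problem (II), $f(s)=\max\{2+s,\ \frac34+\frac s2+\frac1{4s}\}$, which is least at $s=(\sqrt{33}-5)/4$. In problem (I), $\chi_x(A)=\frac12(1+\sqrt5)\sqrt\lambda$, where $\lambda\approx16.686$ is a root of
\begin{equation}\label{eqn:quintic}
q(\lambda)=5\lambda^5-90\lambda^4+97\lambda^3+212\lambda^2-12\lambda-64 .
\end{equation}
Section \ref{sec:two} shows that $q$ is irreducible with unsolvable Galois group. Thus even this $3\times2$ problem of zeros and ones has a condition number that cannot be written with radicals over $\Q$.

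\begin{table}[ht]
\centering
\caption{\it Condition numbers and estimates for the two examples, rounded.}
\label{tab:examples}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & (I) & (II)\\ \hline
lower limit of Malyshev & 4.980 & 2.000\\
lower limit in (\ref{eqn:limits}) & 6.608 & 2.000\\
condition number & 6.609 & 2.091\\
estimate (\ref{eqn:estimate}) & 6.767 & 2.151\\
upper limit in (\ref{eqn:limits}) & 6.614 & 2.449\\
upper limit of Bj\"orck & 6.854 & 2.828\\ \hline
\end{tabular}
\end{table}

\section{Derivation of the condition number}
\label{sec:derivation}

\subsection{The nuclear norm formula}
\label{sec:nuclear}

The representation of \citet{Grcar2010a} is first recovered in the present notation. For a unit vector $y$, put $v=(A^tA)^{-1}y$. Equation (\ref{eqn:derivative}) gives
\[
y^tJ(E)=\tr(Z^tE),\qquad Z=rv^t-Avx^t=\begin{bmatrix}r&-Av\end{bmatrix}\begin{bmatrix}v&x\end{bmatrix}^t .
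\]
The nuclear norm is dual to the spectral norm, so the maximum of this trace over $\|E\|_2=1$ is the sum $\zeta_1+\zeta_2$ of the two possibly nonzero singular values of $Z$. Since $r$ is orthogonal to $Av$,
\[
\zeta_1^2+\zeta_2^2=\|Z\|_F^2=\|r\|_2^2\|v\|_2^2+\|Av\|_2^2\|x\|_2^2 .
\]
The product $\zeta_1^2\zeta_2^2$ equals the product of the Gram determinants of the two factors of $Z$, so
\[
\zeta_1\zeta_2=\|r\|_2\,\|Av\|_2\,\|x\|_2\,\|Pv\|_2 .
\]
Substituting $v=Cy/\smin^2$ and $\|Av\|_2^2=y^tCy/\smin^2$ yields
\begin{equation}\label{eqn:g}
\frac{\chi_x(A)^2}{\kappa^2}=\max_{\|y\|_2=1}g(y),\qquad
g(y)=\tau^2\|Cy\|_2^2+y^tCy+2\tau\|PCy\|_2\sqrt{y^tCy}\,.
\end{equation}
Bounding each term of $g$ proves the upper limit in (\ref{eqn:limits}). Taking $y$ to be a right singular vector for $\smin$, so that $Cy=y$, proves the lower limit.

\subsection{Reduction to one variable}
\label{sec:reduction}

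The inequality of the arithmetic and geometric means gives
\begin{equation}\label{eqn:AGM}
g(y)\le y^tM(s)y,\quad\text{with equality if and only if}\quad s^2\,y^tCy=\|PCy\|_2^2 .
\end{equation}
The condition for equality can be written $y^tM'(s)y=0$.

\begin{lemma}[\textsc{Stationary eigenvector}]\label{lem:stationary}
The function $f$ is convex on $(0,\infty)$ and attains its minimum there. For each minimizer $s_*$ there is a unit vector $y_*$ with
\[
M(s_*)y_*=f(s_*)y_*\qquad\text{and}\qquad y_*^tM'(s_*)y_*=0 .
\]
Moreover $s_*\le1$.
\end{lemma}

\begin{proof}
The function $f$ is the maximum over unit vectors $y$ of the convex functions $y^tM(s)y$. All terms of $M(s)$ are positive semidefinite. Keeping only the last term, or else testing with a unit vector that satisfies $Cy=y$, gives
\begin{equation}\label{eqn:lower}
f(s)\ge\frac{\tau\gamma^2}{s}\qquad\text{and}\qquad f(s)\ge1+\tau^2+\tau s\ge\tau(2+s).
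\end{equation}
Hence the minimum is attained.

Let $s_j$ decrease to $s_*$, and let $y_j$ be a unit eigenvector of $M(s_j)$ for the eigenvalue $f(s_j)$. Then
\[
y_j^t[M(s_j)-M(s_*)]y_j\ge f(s_j)-f(s_*)\ge0 .
\]
Divide by $s_j-s_*$ and pass to a subsequence along which $y_j$ converges. The limit $y_+$ is a unit vector in the eigenspace of $M(s_*)$ for $f(s_*)$, and $y_+^tM'(s_*)y_+\ge0$. Approaching $s_*$ from below gives a unit vector $y_-$ in the same eigenspace with $y_-^tM'(s_*)y_-\le0$. The quadratic form of $M'(s_*)$ is therefore not definite on this eigenspace, so it vanishes at some unit vector $y_*$ there. Finally,
\[
s_*^2\,y_*^tCy_*=\|PCy_*\|_2^2\le\|Cy_*\|_2^2\le y_*^tCy_*,
\]
so $s_*\le1$.
\end{proof}

By (\ref{eqn:AGM}), every unit vector has $g(y)\le f(s_*)$, while $g(y_*)=f(s_*)$. Equation (\ref{eqn:exact}) now follows from (\ref{eqn:g}).

\subsection{The five percent estimate}
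\label{sec:five}

The first inequality in (\ref{eqn:estimate}) follows from (\ref{eqn:exact}). For the second, let $s\le1$ be a minimizer of $f$ and let $t=5\gamma/8$. It must be shown that $f(t)-f(s)\le f(s)/10$. For any positive $s$ and $t$,
\begin{equation}\label{eqn:difference}
M(t)-M(s)=\tau(t-s)\Big(C-\frac{CPC}{st}\Big).
\end{equation}

Suppose $s\le t$. Then (\ref{eqn:difference}) gives $f(t)-f(s)\le\tau(t-s)$, and by the first bound in (\ref{eqn:lower}),
\[
\frac{f(t)-f(s)}{f(s)}\le\frac{s(t-s)}{\gamma^2}\le\frac{t^2}{4\gamma^2}=\frac{25}{256}<\frac1{10}.
\]

Suppose $s>t$. For a unit vector $y$, let $c=\|PCy\|_2^2$. Then $c\le\gamma^2$. Also $c\le\gamma\,y^tCy$, because $\|PC^{1/2}\|_2^2=\|PCP\|_2\le\gamma$. Since $st\le\gamma$,
\[
\frac{c}{st}-y^tCy\le c\Big(\frac1{st}-\frac1\gamma\Big)\le\frac{\gamma^2}{st}-\gamma=\frac{8t}{5}\Big(\frac8{5s}-1\Big).
\]
Equation (\ref{eqn:difference}) and the inequality $t(s-t)\le s^2/4$ therefore give
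\[
f(t)-f(s)\le\frac{2\tau}{5}\,s\Big(\frac85-s\Big)<\frac{\tau(2+s)}{10}\le\frac{f(s)}{10}.
\]
The middle inequality is $20s^2-27s+10>0$, which holds because $27^2<800$. The last is the second bound in (\ref{eqn:lower}). This proves (\ref{eqn:estimate}).

\subsection{Summary}

\begin{theorem}[\textsc{Spectral condition number}]\label{thm:main}
Let $m>n\ge2$. Consider the full rank problems (\ref{eqn:LLS}) with $x\ne0$ and $r\ne0$, in the notation of (\ref{eqn:old}), (\ref{eqn:notation}) and (\ref{eqn:M}).
\begin{enumerate}
\item The function $f$ is convex, and $\chi_x(A)=\kappa\min_{0<s\le1}\sqrt{f(s)}$.
\item The number $\kappa\sqrt{f(5\gamma/8)}$ is an upper bound for $\chi_x(A)$ that exceeds it by a factor of at most $\sqrt{1.1}$. The limits (\ref{eqn:limits}) also hold.
\item Let $N=(n-1)(n+4)$. There is a dense set of data $(A,b)$ for which
\[
\lambda_*=\big(\tau\,\chi_x(A)/\kappa\big)^2
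\]
has degree exactly $N$ over $k_0(A,b)$, and for which $\chi_x(A)$ is given by a closed formula of order $N$ but by none of smaller order. In particular, no closed formula of order less than $N$ is valid on any nonempty open set of problems.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is proved in section \ref{sec:reduction}, part 2 in sections \ref{sec:nuclear} and \ref{sec:five}, and part 3 in section \ref{sec:algebra}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Attainment of the earlier limits}

Malyshev's limit equals $\chi_x(A)$ only in the cases $r=0$ and $n=1$, because otherwise (\ref{eqn:lower}) gives $f(s_*)>1+\tau^2$.

When $r\ne0$, Bj\"orck's limit equals $\chi_x(A)$ if and only if $x$ is orthogonal to some right singular vector for $\smin$. Such a vector makes $\sin\omega=1$ in (\ref{eqn:limits}). Conversely, equality forces $\gamma=1$, and a unit vector with $\|PCy\|_2=1$ must satisfy $Cy=y=Py$. In particular, Bj\"orck's limit is exact whenever $\smin$ is a multiple singular value.

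When $\smin$ is well separated, the limits (\ref{eqn:limits}) nearly coincide. Let $v$ be the unit singular vector that defines $\omega$, and let $\eta=(\smin/\sigma_{n-1})^2$, where $\sigma_{n-1}$ is the second smallest singular value. Then $C^2\preceq\eta^2I+(1-\eta^2)vv^t$, so
\[
\gamma^2=\|PC^2P\|_2\le\sin^2\omega+\eta^2\cos^2\omega .
\]
For the example in \citet[sec.~5.1]{Grcar2010a}, the limits (\ref{eqn:old}) are $32.505\ldots$ and $40.928\ldots$, whereas (\ref{eqn:limits}) places $\chi_x(A)$ between $35.193$ and $35.195$. The value found there by numerical maximization is $35.193\ldots$.

\subsection{Evaluation to any accuracy}

The minimum in (\ref{eqn:exact}) can be located by bisection of $[0,1]$. At the midpoint $s$, take a unit eigenvector $y$ for the largest eigenvalue of $M(s)$. Then $y^tM'(s)y$ is a subgradient of $f$. Keep the left half if it is nonnegative, and otherwise keep the right half. After $j$ steps the right endpoint $t$ satisfies $0\le t-s_*\le2^{-j}$ for some minimizer $s_*$. By (\ref{eqn:difference}) and (\ref{eqn:lower}), $f(t)\le(1+2^{-j-1})f(s_*)$. Hence
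\[
\chi_x(A)\le\kappa\sqrt{f(t)}\le(1+2^{-j-2})\,\chi_x(A),
\]
independently of the dimensions and the data. In the basis of right singular vectors of $A$, the matrix $M(s)$ is diagonal minus rank 1, so each step is a secular equation of the kind treated by \citet{Golub1973}.

A worst perturbation is also available. If $U_ZS_ZV_Z^t$ is the compact singular value decomposition of the matrix $Z$ formed from $y_*$, then $E=U_ZV_Z^t$ attains the maximum in (\ref{eqn:chi}).

\subsection{Linear functions of the solution}

Let $Y$ be a nonzero matrix with $n$ rows. Replacing $y$ by $Yy$ in sections \ref{sec:nuclear} and \ref{sec:reduction} gives
\[
\max_{\|E\|_2=1}\|Y^tJ(E)\|_2=\frac{\|x\|_2}{\smin}\,\inf_{0<s\le1}\|Y^tM(s)Y\|_2^{1/2}.
\]
Indeed, if $PCY\ne0$ then $\|Y^tM(s)Y\|_2$ tends to infinity at both ends of $(0,\infty)$, and the proof of lemma \ref{lem:stationary} applies. If $PCY=0$ then the last term of $g$ vanishes, and the formula follows by letting $s\to0$. This evaluates the partial condition number of \citet{Arioli2007} for spectral norm changes to $A$.

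\section{The algebraic equation of the condition number}
\label{sec:algebra}

\subsection{The equation}

This section proves part 3 of theorem \ref{thm:main}. The number $\lambda_*$ is shown to be a root of a discriminant, whose degree is counted and whose Galois group is found by induction on $n$. Write $N_n=(n-1)(n+4)$.

Let $D=\tau^2C=(\|r\|_2^2/\|x\|_2^2)(A^tA)^{-1}$ have eigenvalues $d_1,\dots,d_n$. Let $w_1,\dots,w_n$ be the squared components of $x/\|x\|_2$ in a corresponding orthonormal basis of eigenvectors, so $\sum w_i=1$. The substitution $s=1/(\tau u)$ turns $\tau^2M(s)$ into
\[
W(u)=D^2+D+uDPD+u^{-1}D .
\]
Put $e_i=d_i^2+d_i$ and
\[
L_i=(\lambda-e_i)u-d_i,\qquad G_i=L_i-d_i^2u^2=\lambda u-(1+u)(d_i+d_i^2u).
\]
In the basis of eigenvectors, $u(\lambda I-W(u))$ is $\operatorname{diag}(G_i)+u^2zz^t$ with $z_i^2=w_id_i^2$. Therefore
\begin{equation}\label{eqn:Phi}
\Phi_n(\lambda,u):=u^n\det(\lambda I-W(u))=\sum_{i=1}^nw_iL_i\prod_{j\ne i}G_j .
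\end{equation}
Regard $\Phi_n$ as a polynomial of degree $2n-1$ in $u$. Its constant term is $(-1)^n\prod d_j$, and its leading coefficient is
\[
\ell(\lambda)=(-1)^{n-1}\sum_iw_i(\lambda-e_i)\prod_{j\ne i}d_j^2 .
\]
Define
\begin{equation}\label{eqn:H}
H_n(\lambda)=\lambda^{-(n-1)(n-2)}\,\Disc_u\Phi_n(\lambda,u).
\end{equation}
Its coefficients are rational functions of $A$ and $b$, because the entries of $D$ and $P$ are.

\begin{lemma}[\textsc{Equation}]\label{lem:root}
$H_n(\lambda_*)=0$.
\end{lemma}

\begin{proof}
Let $u_*=1/(\tau s_*)$. By lemma \ref{lem:stationary} and (\ref{eqn:exact}), the symmetric matrix $\lambda_*I-W(u_*)$ annihilates $y_*$, and $y_*^tW'(u_*)y_*=0$. Its adjugate is a multiple, possibly zero, of $y_*y_*^t$. Jacobi's formula shows that $\det(\lambda_*I-W(u))$ has zero derivative at $u_*$. Thus $u_*$ is a multiple root of $\Phi_n(\lambda_*,\cdot)$, and $\lambda_*\ne0$.
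\end{proof}

Until section \ref{sec:conclusion}, treat $d_1,\dots,d_n,w_1,\dots,w_{n-1}$ as indeterminates, with $w_n=1-\sum_{i<n}w_i$. The field $K_n=\Q(d,w)$ has transcendence degree $2n-1$.

\subsection{The degree}

The following identity will be used several times:
\begin{equation}\label{eqn:GG}
G_i-G_j=(d_j-d_i)(1+u)\big(1+(d_i+d_j)u\big).
\end{equation}
Taking discriminants and resultants with respect to $u$,
\begin{align*}
Q_j&:=\Disc G_j=(\lambda-e_j)^2-4d_j^3,\\
S_j&:=\pm\Res(L_1,G_j)=(d_j-d_1)(\lambda-e_1)(\lambda+d_1d_j)+d_1^2d_j^2,\\
T_{ij}&:=\lambda^{-1}\Res(G_i,G_j)=(d_i-d_j)^2\big[(d_i+d_j)\lambda+(d_i+d_j-1)d_id_j\big].
\end{align*}
The last formula comes from evaluating $G_j$ at the two roots of (\ref{eqn:GG}). At $w=(1,0,\dots,0)$ the polynomial $\Phi_n$ is $L_1G_2\cdots G_n$. The product rule for discriminants then gives
\begin{equation}\label{eqn:vertex}
H_n\big|_{w=(1,0,\dots,0)}=\prod_{j\ge2}Q_jS_j^2\prod_{2\le i<j}T_{ij}^2 .
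\end{equation}
This polynomial has degree $6(n-1)+(n-1)(n-2)=N_n$, and neither $0$ nor $e_1$ is a root of it. The quadratics $Q_j$ and $S_j$ are irreducible over $\C(d)$, because $d_j^3$ is not a square and because $d_j-d_1$ divides the discriminant of $S_j$ exactly once.

\begin{lemma}[\textsc{Degree}]\label{lem:degree}
$H_n$ is a polynomial of degree $N_n$ in $\lambda$ with coefficients in $\Q[d,w]$. Its leading coefficient does not vanish at $w=(1,0,\dots,0)$.
\end{lemma}

\begin{proof}
In view of (\ref{eqn:vertex}), it is enough to show that $\Disc_u\Phi_n$ is divisible by $\lambda^{(n-1)(n-2)}$ and has degree at most $2n^2-2=N_n+(n-1)(n-2)$. Both claims may be checked for complex values of $(d,w)$ outside a proper algebraic subset. In terms of the roots $u_a$ of $\Phi_n$, the discriminant is $\ell^{4n-4}\prod_{a<b}(u_a-u_b)^2$.

As $\lambda\to0$ the roots stay bounded, because generically $\ell(0)\ne0$. Moreover
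\[
\lambda^{1-n}\Phi_n(\lambda,-1+\lambda z)\to(-1)^{n-1}\sum_iw_id_i^2\prod_{j\ne i}\big(1+(d_j-d_j^2)z\big),
\]
and generically the limit has degree $n-1$. Thus $n-1$ of the roots are $-1+O(\lambda)$, and the discriminant is $O(\lambda^{(n-1)(n-2)})$.

As $\lambda\to\infty$,
\[
\Phi_n(\lambda,z/\lambda)\to\prod_j(z-d_j),\qquad
\lambda^{-2n}\Phi_n(\lambda,\lambda z)\to z^n\sum_iw_i\prod_{j\ne i}(1-d_j^2z).
\]
The first limit shows that $n$ roots are $O(1/\lambda)$. The second generically has the full degree $2n-1$, so all roots are $O(\lambda)$. Since $\ell=O(\lambda)$, the degree of the discriminant is at most
\[
4n-4-2\binom n2+2\left[\binom{2n-1}2-\binom n2\right]=2n^2-2 . \qedhere
\]
\end{proof}

\subsection{Conjugacy of the roots}

\begin{lemma}[\textsc{Conjugacy}]\label{lem:conjugate}
For $n\ge3$, all roots of $H_n$ are conjugate over $K_n$.
\end{lemma}

\begin{proof}
Let $\lambda$ be a root in an algebraic closure of $K_n$. At $w=(1,0,\dots,0)$ both $H_n$ and $\ell$ keep their degrees, and the root of $\ell$ is $e_1$. So (\ref{eqn:vertex}) shows that $\lambda\ne0$ and $\ell(\lambda)\ne0$. Hence $\Phi_n(\lambda,\cdot)$ has a multiple root $u$, and $u\ne0$ because the constant term is not zero. In this proof a prime denotes $\partial/\partial u$.

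\emph{No $G_j$ vanishes at $(\lambda,u)$.} If $G_j=0$, then $0=\Phi_n=w_jd_j^2u^2\prod_{i\ne j}G_i$, so a second factor $G_i$ vanishes. Since $G_j(\lambda,-1)=-\lambda\ne0$, identity (\ref{eqn:GG}) gives $u=-1/(d_i+d_j)$. It follows that no third factor vanishes and that $\lambda\in\Q(d)$. Now
\[
0=\Phi_n'=u^2\big(w_id_i^2G_j'+w_jd_j^2G_i'\big)\prod_{h\ne i,j}G_h ,
\]
where $G_i',G_j'\in\Q(d)$ and $G_j'=(d_j-d_j^2u^2)/u\ne0$. This is impossible, because for $n\ge3$ the elements $w_i,w_j$ are algebraically independent over $\Q(d)$.

Let $\psi(\delta)$ be $L_i/G_i$ with a variable $\delta$ in place of $d_i$. The $w_i$ then satisfy three linear equations over the field $F=\Q(d,\lambda,u)$,
\begin{equation}\label{eqn:linear}
\sum_iw_i=1,\qquad\sum_iw_i\psi(d_i)=0,\qquad\sum_iw_i\psi'(d_i)=0 .
\end{equation}

\emph{This system has rank 3.} It is consistent, so its first row of coefficients is not in the span of the other two. Its second row is not zero, because the numerator of $\psi$ is a nonzero quadratic in $\delta$ and $n\ge3$. Suppose the rank is 2. Then $\alpha\psi(d_i)+\psi'(d_i)=0$ for some $\alpha\in F$ and all $i$. The expansions
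\[
\psi(\delta)=1+u\delta^2/\lambda+O(\delta^3),\qquad\psi'(\delta)=\delta^2/\lambda+O(\delta^3)
\]
show that $\alpha\psi+\psi'$ is a nonzero rational function of $\delta$. Every $d_i$ is thus algebraic over $\Q(\lambda,u,\alpha)$, so $F$ has transcendence degree at most 3. Then $F(w)$ has transcendence degree at most $3+(n-2)<2n-1$, although it contains $K_n$. This contradiction proves that the rank is 3.

Consequently $F(w)$ has transcendence degree at most $n-3$ over $F$. This forces the $n+2$ generators $d,\lambda,u$ of $F$ to be algebraically independent. Some $3\times3$ minor of (\ref{eqn:linear}) is a nonzero rational function of them, and by symmetry so is the first minor. Cramer's rule expresses $w_1,w_2,w_3$ as rational functions of the $2n-1$ elements
\[
d_1,\dots,d_n,\ \lambda,\ u,\ w_4,\dots,w_n .
\]
These elements generate $F(w)$, so they too are algebraically independent. The same conclusions, with the same rational functions, hold for any other root $\tilde\lambda$ and its multiple root $\tilde u$. Sending $(\lambda,u)$ to $(\tilde\lambda,\tilde u)$ and fixing the other generators therefore defines a field isomorphism that fixes $K_n$.
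\end{proof}

\subsection{The Galois group for two columns}
\label{sec:two}

Two standard facts are needed.

\smallskip\noindent
\emph{Reduction} \citep[ch.~VII, sec.~2]{Lang2002}. Let $\mathcal O$ be an integrally closed local domain with fraction field $K$ and perfect residue field $k$. Let $H\in\mathcal O[\lambda]$ have distinct roots and a unit leading coefficient, and let $\bar H$ be its image in $k[\lambda]$. There is a map from the roots of $H$ onto those of $\bar H$, under which a root of multiplicity $j$ has $j$ preimages. There is also a subgroup $\mathcal D$ of the Galois group of $H$ over $K$, the decomposition group, that maps onto the Galois group of $\bar H$ over $k$ compatibly with the map of roots. In particular, a root in $K$ maps to a root in $k$.

\smallskip\noindent
\emph{Jordan's theorem} \citep[thm.~3.3A]{Dixon1996}. A primitive permutation group on $N$ points that contains a 3-cycle contains the alternating group $\Alt(N)$.

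\begin{lemma}[\textsc{Two columns}]\label{lem:two}
$H_2$ is irreducible over $K_2$, and its Galois group contains $\Alt(6)$.
\end{lemma}

\begin{proof}
Problem (I) of section \ref{sec:examples} has $D=\left[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right]$ and $P=\operatorname{diag}(1,0)$. Its $d_i$ and $w_i$ generate $\Q(\sqrt5)$, and
\[
\Phi_2=(3-5\lambda)u^3+(\lambda^2-10\lambda+7)u^2+(5-3\lambda)u+1 .
\]
The discriminant of this cubic is $\lambda\,q(\lambda)$, with $q$ as in (\ref{eqn:quintic}).

Modulo 3, $q\equiv2(z^5+z^4-1)$ where $z=\lambda+1$. This has no root in $\mathbb F_3$. A root in $\mathbb F_9$ would have $z^4=\pm1$, hence $z+1=\pm1$, and so would lie in $\mathbb F_3$. Thus $q$ has no factor of degree 1 or 2 modulo 3, and it is irreducible over $\Q$. Modulo 7,
\[
q\equiv(\lambda+2)^2(5\lambda^3+2\lambda^2-\lambda+5),
\]
and the cubic has no root in $\mathbb F_7$. By reduction, 3 divides the order of the Galois group of $q$. This transitive group on five points therefore has a 3-cycle, so it contains $\Alt(5)$. The same is true over $\Q(\sqrt5)$, because $\Alt(5)$ has no subgroup of index 2.

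Since $\lambda q(\lambda)$ has six distinct roots, so does $H_2$. Apply reduction to the localization of $\Q[d,w]$ at the values of problem (I). It shows that the group of $H_2$ contains the alternating group on five of the roots. The sixth root is not in $K_2$, since otherwise its reduction at $w=(1,0)$ would be a root of $Q_2S_2^2$ in $\Q(d)$. The group is therefore doubly transitive, and Jordan's theorem applies.
\end{proof}

\subsection{The Galois group for any number of columns}

Let $n\ge3$. Setting $w_n=0$ turns $\Phi_n$ into $\Phi_{n-1}G_n$, so
\begin{equation}\label{eqn:face}
H_n\big|_{w_n=0}=H_{n-1}\,Q_n\,R_n^2,\qquad R_n=\lambda^{-(n-2)}\Res(\Phi_{n-1},G_n).
\end{equation}
The left side is a polynomial of degree $N_n$ by lemma \ref{lem:degree}, and $H_{n-1}Q_n$ does not vanish at $\lambda=0$. Hence $R_n$ is a polynomial. Its degree is $n$, because $N_n-N_{n-1}=2n+2$. The first step of the induction needs one more fact.

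\begin{lemma}[\textsc{The cubic factor}]\label{lem:cubic}
$R_3$ is irreducible over $k=K_2(d_3)$.
\end{lemma}

\begin{proof}
Substitute $\lambda=(1+u)(d_3+d_3^2u)/u$, which makes $G_3=0$. By (\ref{eqn:GG}), for $j=1,2$ this turns $G_j$ into $(1+u)a_j$ and $L_j$ into $p_j$, where
\[
a_j=(d_3-d_j)\big(1+(d_j+d_3)u\big),\qquad
p_j=d_3^2u^2+(d_3-d_j)\big(1+(1+d_j+d_3)u\big).
\]
Thus $\Phi_2$ becomes $1+u$ times the cubic $w_1p_1a_2+(1-w_1)p_2a_1$.

Each $p_j$ is irreducible over $\Q(d)$, by Eisenstein's criterion at $d_3-d_j$. The two $p_j$ are not proportional, and neither are the two $a_j$. So $p_1a_2$ and $p_2a_1$ are coprime in $\Q(d)[u]$. The cubic has degree 1 in $w_1$, so it is irreducible in $\Q(d)[u,w_1]$, and hence over $k$ by Gauss's lemma.

Let $u$ be a root of the cubic. The corresponding $\lambda\in k(u)$ is a root of $\Res(\Phi_2,G_3)$. It is not in $k$, because otherwise $G_3=0$ would be a quadratic equation for $u$ over $k$. So $\lambda$ is a root of the cubic $R_3$ and has degree 3 over $k$.
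\end{proof}

\begin{lemma}[\textsc{Galois group}]\label{lem:galois}
For every $n\ge2$ and every subfield $k\subset\C$, the polynomial $H_n$ is irreducible over $k(d,w)$, and its Galois group contains $\Alt(N_n)$.
\end{lemma}

\begin{proof}
First take $k=\Q$ and use induction, starting from lemma \ref{lem:two}. Let $n\ge3$, and localize $\Q[d,w]$ at the prime $w_n$. The residue field is $K_{n-1}(d_n)$, and the reduction of $H_n$ is (\ref{eqn:face}).

Adjoining the indeterminate $d_n$ does not change the group of $H_{n-1}$. That polynomial is irreducible of degree $N_{n-1}>n$, so it is coprime to $Q_nR_n$, and its roots are simple roots of (\ref{eqn:face}). By lemma \ref{lem:conjugate}, $H_n$ is its leading coefficient times a power of one monic irreducible polynomial, whose coefficients lie in the local ring by Gauss's lemma. The reduction has simple roots, so the exponent is 1. Thus $H_n$ is irreducible and its group $\Gamma$ is transitive.

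Let $\Omega_1$ be the set of the $N_{n-1}$ roots that reduce to roots of $H_{n-1}$, and let $\Omega_2$ be the set of the other $2n+2$ roots. The decomposition group $\mathcal D$ preserves both sets, and it induces on $\Omega_1$ a group containing $\Alt(\Omega_1)$. The group that it induces on $\Omega_2$ has no composition factor $\Alt(N_{n-1})$. For $n\ge4$ the reason is that $2n+2<N_{n-1}$. For $n=3$, by lemma \ref{lem:cubic}, this group permutes four pairs: the roots above those of $Q_3$, and the preimages of each root of $R_3$. It is therefore solvable.

It follows that the kernel of the action of $\mathcal D$ on $\Omega_2$ acts nontrivially on $\Omega_1$. Its image is a normal subgroup of the alternating or symmetric group on $\Omega_1$, so it contains $\Alt(\Omega_1)$. Hence $\Gamma$ contains every 3-cycle supported in $\Omega_1$.

Consider a system of blocks for $\Gamma$, each with at least two points. A 3-cycle cannot move a block, since it would then move at least four points. So its support lies in one block, and all of $\Omega_1$ lies in one block. For $n\ge4$ this block has more than half of the roots, so it has all of them. For $n=3$ its size is at least 6 and divides 14. If the size were 7, then $\mathcal D$ would fix the single point of the block in $\Omega_2$. That would give $Q_3R_3$ a root in the residue field, contrary to the irreducibility of $Q_3$ and $R_3$. Thus $\Gamma$ is primitive, and Jordan's theorem completes the induction.

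Now enlarge the constants. The group over $\C(d,w)$ is the same as that over $\overline{\Q}(d,w)$, which is a Galois extension of $K_n$. It is therefore a normal subgroup of $\Gamma$. It is not trivial, because otherwise reduction to (\ref{eqn:vertex}) would split $Q_n$ over $\C(d)$. So it contains $\Alt(N_n)$. The group over any $k(d,w)$ contains the group over $\C(d,w)$.
\end{proof}

\subsection{Return to the least-squares data}
\label{sec:conclusion}

\begin{proof}[Proof of theorem \ref{thm:main}, part 3]
Take any problem with $x\ne0$ and $r\ne0$, and let $A=U\Sigma V^t$ be a thin singular value decomposition. Put $\rho=\|r\|_2$ and $\xi=\|x\|_2$. With suitable signs,
\[
\Sigma=\operatorname{diag}\Big(\frac{\rho}{\xi\sqrt{d_i}}\Big),\qquad
x=\xi\,V(\pm\sqrt{w_1},\dots,\pm\sqrt{w_n})^t,\qquad b=Ax+r .
\]
Let $k$ be the countable field generated over $k_0$ by $\rho$, $\xi$ and the entries of $U$, $V$, $r$. Hold these quantities fixed. An arbitrarily small change of $d$ and $w$, keeping them positive with $\sum w_i=1$, makes $d_1,\dots,d_n,w_1,\dots,w_{n-1}$ algebraically independent over $k$. The problems so obtained are dense. For each of them, lemma \ref{lem:galois} applies to the numerical polynomial $H_n$ over $k(d,w)$.

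The entries of $A$ and $b$ are reached from $k(d,w)$ by adjoining square roots. Hence any closed formula of order less than $N$ has its value in a tower over $k(d,w)$ whose steps are Galois extensions, each with a group that is solvable or has at most $(N-1)!$ elements.

Suppose the group of $H_n$ contains $\Alt(N)$ before one of these steps. The group after the step is a normal subgroup of it, and the quotient is a quotient of the group of the step. The normal subgroup is not trivial, because $N\ge6$, so that $\Alt(N)$ is unsolvable and has more than $(N-1)!$ elements. It therefore again contains $\Alt(N)$.

Thus $H_n$ stays irreducible throughout the tower. By lemma \ref{lem:root}, the tower does not contain $\lambda_*$. Since $\kappa$ and $\tau$ are closed formulas of order $n<N$, the number $\chi_x(A)=\kappa\sqrt{\lambda_*}/\tau$ has no closed formula of order less than $N$.

Finally, $H_n$ has its coefficients in $k_0(A,b)$ and has just been shown to be irreducible over a larger field. So $\lambda_*$ has degree exactly $N$ over $k_0(A,b)$, and adjoining the roots of $H_n$ gives a closed formula of order $N$.
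\end{proof}

\end{document}
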